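# Task Allocation In Spite of Noise: A Short Proof by Counting Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task allocation problem in which $n$ ants divide themselves among $k$ tasks using only noisy binary feedback. Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva analyzed a two-sample rule for it, Algorithm Ant, whose learning rate $\gamma\le 1/16$ is at least the critical value of the noise. They assume that each demand is large enough and that the total demand $D$ is at most $n/2$. Their main theorem states that, from any initial allocation and for any fixed $t$, the regret of the first $t$ rounds is with high probability at most $O(nk/\gamma)+(5\gamma D+3)t$. It also bounds the number of rounds with a large deficit in any fixed interval of at most $n^4$ rounds.

We give a short proof of both assertions, for the same algorithm, under both sigmoid and adversarial noise. Barring rare failures, no ant returns to a task it has quit, so the colony makes at most $2nk$ moves. All regret above $5\gamma D$ per round can be charged to these moves, at $O(1/\gamma)$ each.

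Our proof needs demands of at least $50000\ln n/\gamma$, where the original uses $50000\log n/\gamma^2$. We also show that, under adversarial noise, demands of order $\ln n/\gamma$ are needed for the second assertion.

## 1 Introduction

An ant colony has to staff several tasks at once, although no ant knows how many workers a task needs or how many it has. An ant senses only whether a task seems to have too few workers (`lack`) or too many (`overload`). This signal is unreliable when the load is close to the demand.

In [2], the authors showed that a simple rule copes with such noise. The ants sample every task twice, and between the two samples a small random fraction of the workers pause. An idle ant joins a task that shows `lack` twice. A worker whose task shows `overload` twice quits with a small probability. Performance is measured by *regret*, the distance between load and demand summed over tasks and rounds.

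The difficulty is that the tasks compete for the same ants. All idle ants may rush into one task, which releases them slowly while the other tasks wait. The analysis in [2] follows the loads through this process. It splits the regret into three parts, constructs a stable zone that no load can jump over, and proves a saturation invariant. It then shows that one of two potential functions drops within every two phases. Can the regret be bounded without following the loads toward their targets?

We show that it can, by counting *moves*. A move is one ant joining or quitting a task; pauses do not count. Let $D$ be the total demand and $\gamma$ the learning rate. Under the assumptions of Section 2, two facts hold as long as the feedback and the coin tosses behave typically.

1. **Moves are few.** Once an ant quits a task, nobody joins that task again. So each ant makes at most two moves per task.
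2. **Regret forces moves.** If a two-round phase has $M$ moves, then the regret at each of the two times sampled in it is at most $5\gamma D+99M/\gamma$.

Summing the second fact and applying the first gives the regret bound. An atypical phase simply restarts the count.

### 1.1 Related work

The noise-free model with binary feedback is due to Cornejo, Dornhaus, Lynch and Nagpal [1]. Radeva et al. [4] study how the time to allocate depends on the feedback and on the number of spare workers.

The closest work is [2], the source of the noise models, the algorithm and the theorem. We know of no proof of the theorem other than theirs. Our comparisons and claim numbers refer to the arXiv version. We use none of its claims, but the following ideas come from it:

- restricting attention to correct feedback and concentrated coin counts (its Claim 4.1);
- a load above $1+\gamma$ times the demand stays there and attracts no ants (its Claim 4.2);
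- a large overload decays geometrically (its Claim 4.3);
- many ants are always either idle or on heavily overloaded tasks (the proof of its Claim 4.5);
- Markov's inequality handles failures over long horizons.

Our contribution is the count of moves and the inequality that charges overload and lack to it together. These replace the three-way split, the saturation invariant and both potentials. We also obtain the second item directly, without a stable zone.

Charging costs to a bounded supply of operations is standard in amortized analysis [7]. The number of task switches is studied as an objective of its own by Su et al. [5] and by Su and Wein [6], in different models with changing demands.

## 2 Model

We recall the model of [2]: the ants and tasks, the two kinds of noise, and the regret.

### 2.1 Notation and Assumptions

There are $n\ge2$ ants and $k\ge 1$ tasks. Task $j\in[k]$ has a fixed demand $d^{(j)}$, and $D=\sum_j d^{(j)}$. At each time $t=0,1,\dots$ every ant is idle or works on one task. The *load* $W_t^{(j)}$ is the number of ants working on $j$, and the *deficit* is $\Delta_t^{(j)}=d^{(j)}-W_t^{(j)}$.

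Rounds are synchronous. In round $t\ge1$, each ant receives one signal per task about the load at time $t-1$, and then chooses its assignment for time $t$. The algorithm has a learning rate $\gamma>0$. The noise has a critical value $\gamma^*$, defined below.

**Assumptions 2.1.** *We have $\gamma^*\le\gamma\le 1/16$, $D\le n/2$, and $d^{(j)}\ge 50000\ln n/\gamma$ for every $j\in[k]$.*

The first two conditions are those of [2], where the range of $\gamma$ is part of the algorithm's specification. The third is written there as $d^{(j)}=\Omega(\log n)$, and the proof of its Claim 4.1 spells this out as $d^{(j)}\ge 50000\log n/\gamma^2$. Our condition is therefore weaker. Since every demand is at least $1/\gamma$,

$$k/\gamma\le n. \tag{1}$$

### 2.2 Noisy feedback

The *correct* signal is `lack` for a positive deficit and `overload` for a negative one.

**Sigmoid feedback.** Let $s(x)=1/(1+e^{-\lambda x})$ with $\lambda>0$. At deficit $\Delta$, each ant independently receives `lack` with probability $s(\Delta)$, and `overload` otherwise. The critical value $\gamma^*$ is the least $x$ such that $s(-xd^{(j)})\le n^{-8}$ for all $j$.

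**Adversarial feedback.** Here $\gamma^*$ is a parameter. The signals for task $j$ are correct whenever $|\Delta|>\gamma^*d^{(j)}$. Otherwise an adversary chooses them. It may treat ants differently and may use the entire execution so far.

We use only one property, which both models have because $\gamma\ge\gamma^*$.

> **(F)** Given the past, a signal about a load outside $[(1-\gamma)d^{(j)},(1+\gamma)d^{(j)}]$ is incorrect with probability at most $n^{-8}$.

### 2.3 Regret metric

The regret at time $\tau$ and the total regret of the first $t$ rounds are

$$r(\tau)=\sum_{j\in[k]}|\Delta_\tau^{(j)}|,\qquad R(t)=\sum_{\tau=1}^t r(\tau).$$

The loads sum to at most $n$, so at all times

$$r(\tau)\le n+D\le 3n/2. \tag{2}$$

## 3 Results and Discussion

We first state the main theorem and then discuss its assumption on the demands.

### 3.1 Results for Both Noise Models

The following contains Theorem 3.1 of [2], with explicit constants.

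**Theorem 3.1.** *Suppose Assumptions 2.1 hold. Run Algorithm Ant from any initial allocation, under sigmoid or adversarial noise.*

1. *For every fixed integer $t\ge1$, with probability at least $1-134n^{-4}$,*
$$R(t)\le 400\,\frac{nk}{\gamma}+(5\gamma D+3)\,t .$$
2. *For every fixed interval of at most $n^4$ rounds, with probability at least $1-n^{-2}$, all but at most $(264+44\ln n)k/\gamma$ rounds $\tau$ of the interval satisfy*
$$|\Delta_\tau^{(j)}|\le5\gamma d^{(j)}\quad\text{for all } j\in[k].$$

As in [2], there is no upper limit on $t$ in the first part.

### 3.2 Results for Adversarial Noise

The next statement plays no role in the proof of Theorem 3.1. It shows that our lower bound on the demands has the right order.

**Proposition 3.2.** *Consider a single task with demand $d\le n/2$, under adversarial noise with $\gamma^*=\gamma\le1/16$. Suppose $1\le\gamma d\le(\ln n)/50$. There is an adversary such that, from any initial allocation and with probability $1-e^{-\Omega(n^3)}$, Algorithm Ant has $|\Delta_\tau|>5\gamma d+3$ in at least $n^3/7$ of the first $n^4$ rounds.*

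The second part of the theorem would allow only $O(\log n/\gamma)=O(n\log n)$ such rounds. In particular, the constant hidden in the assumption $d^{(j)}=\Omega(\log n)$ of [2] has to depend on $\gamma$, as it does in their proof. Indeed, for any constant $C\ge1$ and large $n$, the proposition applies to $d=\lceil C\ln n\rceil$ and $\gamma=1/(100C)$. See Appendix B for the proof.

## 4 Algorithm Ant - Theorem 3.1

Phase $p=0,1,\dots$ consists of rounds $2p+1$ and $2p+2$. The signals received in these rounds are the first and second *samples*. They describe the loads at times $2p$ and $2p+1$, and we say that these two times *belong* to phase $p$. The *workers* of a task in the phase are the ants assigned to it at time $2p$. The *idle* ants of the phase are those with no task at time $2p$.

---

**Algorithm Ant** [2] (one phase, for one ant)

*First round.* Record the first sample of every task.

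- An idle ant remains idle.
- A worker tosses a *pause coin*, which shows heads with probability $7\gamma/3$. On heads it does not work in this round. On tails it keeps working.

*Second round.* Record the second sample of every task.

- An idle ant **joins** a uniformly random task among those for which both of its samples are `lack`. If there is none, it remains idle.
- A worker tosses a *quit coin*, which shows heads with probability $\gamma/19$. It **quits** and becomes idle if the coin shows heads and both of its samples of its own task are `overload`. Otherwise it works on its task, whether or not it paused.

---

We let every worker toss the quit coin, even when its samples make the outcome irrelevant. This leaves the process unchanged and makes the number of heads binomial whatever the feedback is.

**Analysis.** The proof consists of three claims, of which only the first involves probability. Their proofs are in Appendix A.

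When a phase and a task are fixed, $d$ denotes the demand and $w$ the number of workers. Let $P$ and $Q$ be the numbers of heads among the pause coins and the quit coins of these workers. The two sampled loads are $w$ and $w-P$, and the load at the end of the phase is at least $w-Q$.

A phase is *good* if the following hold for every task, and *bad* otherwise.

- **(G1)** All samples of loads outside $[(1-\gamma)d,(1+\gamma)d]$ are correct.
- **(G2)** If $w\ge(1-\gamma)d$, then $Q\ge\gamma w/22$ and $Q+2\gamma w<P\le3\gamma w$.

**Claim 4.1.** *Each phase is bad with probability at most $n^{-6}$.*

A *run* is a sequence of consecutive good phases, and a *move* is a join or a quit. A task is *closed* when its load exceeds $(1+\gamma)d$. The idea of the next claim is that a task loses an ant only if its paused load is at least $(1-\gamma)d$. The ants returning from the pause then outnumber the quitters by enough to close it.

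**Claim 4.2.** *A task that is closed at the start of a good phase is joined by no ant in that phase and is closed at its end. Moreover, every run contains at most $2nk$ moves.*

In a given phase, call a task *starved* if $w<(1-\gamma)d$, *crowded* if $w>(1+5\gamma)d$, and *balanced* otherwise. A task that is not balanced forces many moves. It does not matter where the moving ants go, or whether they help that task.

**Claim 4.3.** *Consider a good phase with $M$ moves, and a time $\tau$ belonging to it.*

1. *Every balanced task has $|\Delta_\tau|\le5\gamma d$.*
2. *Every crowded task has $|\Delta_\tau|\le w$, and at least $\gamma w/22$ of its workers quit.*
3. *If some task is starved, then $M\ge\gamma n/66$.*

*Consequently,*

$$r(\tau)\le5\gamma D+99M/\gamma. \tag{3}$$

The regret bound follows by summing (3) over each run.

## 5 Conclusion and Open Problems

The main theorem of [2] reduces to a bound on the number of moves and one inequality relating moves to regret. The count does lose something along the way. It bounds the number of phases of a run that have a starved task by $O(k/\gamma)$, whereas the potentials of [2] give $O(k+1/\gamma)$. The theorem does not need the sharper estimate.

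By (3), any better bound on the number of moves in a run would improve the term $nk/\gamma$. It would be interesting to know whether sigmoid noise allows such a bound with high probability, and whether moves can be counted in the same way when the ants' phases are not aligned.

## A Proofs for Section 4 and Proof of Theorem 3.1

*Proof of Claim 4.1.* Condition on the execution before the phase. The phase has $2nk$ signals, so by (F), condition (G1) fails with probability at most $2kn^{-7}$.

For a task with $w\ge(1-\gamma)d$, the variables $P$ and $Q$ are binomial with means $7\gamma w/3$ and $\gamma w/19$. Both means are at least $\gamma d/21\ge2100\ln n$. By the Chernoff bound (Theorem C.1), each variable is within $10\%$ of its mean except with probability $2n^{-7}$. In that case

$$2.1\gamma w\le P\le3\gamma w\qquad\text{and}\qquad \gamma w/22\le Q<0.1\gamma w,$$

which gives (G2). The total failure probability is at most $6kn^{-7}\le n^{-6}$, since $k\le n/16$ by (1). □

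*Proof of Claim 4.2.* We first show that *a task that some ant quits in a good phase is closed at the end of that phase.* The quitter's second sample was `overload`, so $w-P\ge(1-\gamma)d$ by (G1). Hence (G2) applies. It gives $(1-2\gamma)w>w-P\ge(1-\gamma)d$, and so $w>d$. The final load is therefore at least

$$w-Q=(w-P)+(P-Q)>(1-\gamma)d+2\gamma d=(1+\gamma)d.$$

Now suppose a task is closed at the start of a good phase. All its first samples are `overload`, so nobody joins it. Either its load does not change or some ant quits it, and in both cases it is closed at the end.

Thus, within a run, no ant joins a task after quitting it. So each of the $n$ ants joins each of the $k$ tasks at most once and quits it at most once. □

*Proof of Claim 4.3.*

1. For a balanced task, (G2) gives
$$(1+5\gamma)d\ge w\ge w-P\ge(1-3\gamma)(1-\gamma)d\ge(1-4\gamma)d.$$

2. For a crowded task, (G2) and $\gamma\le1/16$ give
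$$w\ge w-P>(1-3\gamma)(1+5\gamma)d=(1+2\gamma-15\gamma^2)d>(1+\gamma)d.$$
So $|\Delta_\tau|\le w$, and by (G1) all samples of the task are `overload`. Hence exactly $Q\ge\gamma w/22$ of its workers quit.

3. All samples of a starved task are `lack`, so every idle ant joins some task. The tasks that are not crowded have at most $(1+5\gamma)D\le 21n/32<2n/3$ workers in total. So at least $n/3$ ants are idle or are workers of crowded tasks. By part 2, at least a $\gamma/22$ fraction of these ants move.

If no task is starved, parts 1 and 2 give $r(\tau)\le5\gamma D+22M/\gamma$. Otherwise, (2) and part 3 give $r(\tau)\le3n/2\le99M/\gamma$. □

*Proof of Theorem 3.1.* **Part 1.** The times $1,\dots,t$ belong to at most $t$ phases. Let $B$ of these be bad. The others form at most $B+1$ runs, which by Claim 4.2 contain at most $2nk(B+1)$ moves. Two times belong to each phase. Summing (3) over the good phases and (2) over the bad ones gives

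$$R(t)\le5\gamma Dt+2\cdot\frac{99}{\gamma}\cdot2nk(B+1)+3nB\le5\gamma Dt+400\,\frac{nk}{\gamma}\,(B+1).$$

By Claim 4.1 and (1), the expectation of $400nkB/\gamma$ is at most $400tn^{-4}$. By Markov's inequality, this quantity exceeds $3t$ with probability at most $134n^{-4}$.

**Part 2.** The times of the interval belong to at most $n^4$ phases. By Claim 4.1, these form a single run with probability at least $1-n^{-2}$. Assume that they do.

By Claims 4.2 and 4.3(3), at most $2nk/(\gamma n/66)=132k/\gamma$ phases of the run have a starved task.

A crowded task is closed. From then on, by Claim 4.2, its number of workers never increases and stays positive. By Claim 4.3(2), each phase in which it is crowded multiplies this number by at most $1-\gamma/22\le e^{-\gamma/22}$. So each task is crowded in at most $22\ln n/\gamma$ phases.

In every other phase all tasks are balanced, and Claim 4.3(1) applies. This leaves at most $2(132+22\ln n)k/\gamma$ exceptional times. □

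## B Adversarial Noise - Proof of Proposition 3.2

The adversary reports `lack` exactly when the load is at most $(1+\gamma)d$. Call a time $\tau$ *exceptional* if $|\Delta_\tau|>5\gamma d+3$. Fix an even time $\tau$, condition on the execution up to it, and let $w=W_\tau$. We show that one of $\tau,\tau+2,\tau+4$ is exceptional with probability at least $1/n$.

- If $w>(1+8\gamma)d$, then $\tau$ is exceptional, because $\gamma d\ge1$.
- If $w\le(1+\gamma)d$, then all samples are `lack`, so $W_{\tau+2}=n$. The hypotheses force $n\ge e^{50}$, so $n-d\ge n/2>5\gamma d+3$, and $\tau+2$ is exceptional.
- Otherwise $d<w\le(1+8\gamma)d\le3d/2$. Let $m=\lceil7\gamma d\rceil$, so that $m\le8\gamma d\le w$. If $P=0$ and $Q=m$, then all samples are `overload` and $m$ ants quit. The previous case then applies at time $\tau+2$.

The event in the last case has probability

$$\Big(1-\frac{7\gamma}3\Big)^{w}\binom wm\Big(\frac{\gamma}{19}\Big)^m\Big(1-\frac\gamma{19}\Big)^{w-m}
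\ge(1-3\gamma)^w\Big(\frac{\gamma w}{19m}\Big)^m
\ge e^{-9\gamma d}\,152^{-8\gamma d}\ge e^{-50\gamma d}\ge\frac1n .$$

Here we used $\binom wm\ge(w/m)^m$ and $1-3\gamma\ge e^{-6\gamma}$.

Apply this in turn to the disjoint triples $(2,4,6),(8,10,12),\dots$. The number of exceptional times among $1,\dots,n^4$ stochastically dominates a binomial variable with $\lfloor n^4/6\rfloor$ trials and success probability $1/n$. By Theorem C.1 with $\delta=1/10$, it is at least $n^3/7$ with probability $1-e^{-\Omega(n^3)}$. □

## C Auxiliary Tools

**Theorem C.1** (Chernoff bound [3, Theorems 4.4 and 4.5]). *If $X$ is a binomial random variable with mean $\mu$ and $0<\delta<1$, then*

$$\mathbb P\big[\,|X-\mu|\ge\delta\mu\,\big]\le2e^{-\delta^2\mu/3}.$$
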